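# Successive convex programming with global guarantees for networked systems with implicit dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract—** Lishkova and Cannon solve tracking problems for implicit convex models by a sequence of convex programs with feasible iterates. Their convergence argument gives first-order stationarity. We construct a different feasible iteration whose guarantee is global. The model needs a Lipschitz Jacobian but no convexity, and the constraints are compact polytopes. We also assume a feasibility repair map, which exists whenever the linear independence constraint qualification holds on the feasible set. For any chosen $\tau\in(0,1/4]$, every accumulation point $z^\infty$ satisfies $J(z^\infty)\le J(z)+\tau\|z-z^\infty\|^2$ for all feasible trajectories $z$, and its cost is at most $1+8\tau$ times the global minimum. No growth or uniqueness condition is needed. For analytic or semialgebraic models the whole sequence converges, and the limit is a global minimizer once $\tau$ is below a problem-dependent threshold. For lattice and bounded-degree planar networks whose constants do not depend on their size, the convex programs have bounded dimension, and their number is nearly linear in both the horizon and the state dimension. The constant in this count grows at least exponentially with $1/\tau$. Unless P = NP, the guarantee cannot be obtained in polynomial time on all bounded-degree networks, or in time polynomial in $1/\tau$ on planar ones.

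## I. INTRODUCTION

Model predictive control (MPC) and online trajectory design require a constrained optimal control problem to be solved in limited time. For a nonlinear model this problem is nonconvex. An iterative solver should therefore be judged on two points: whether its iterates can be applied when it is interrupted, and how good a trajectory it approaches.

Sequential convex methods handle the first point well. Feasible iterates are produced by tube methods [2]–[4], convex restrictions [5] and feasibility-perturbed quadratic programming [6]. Their optimality guarantees are local, as are those of trust-region convexification [7]. Global guarantees are available at a much higher price. Nonconvex dual dynamic programming takes $O((2N/\varepsilon)^{n_x})$ iterations for horizon $N$ and state dimension $n_x$ [8]. The linear programs of [9] have size exponential in the treewidth, which for a chain of $\nu$ coupled subsystems is at least of order $\min(\nu,N)$. Sparse moment relaxations are often tight at low order in experiments, but their general guarantee is asymptotic in the order [10].

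The starting point of this paper is the tube iteration of Lishkova and Cannon [1] for implicit, componentwise convex models. Theorem 5 of [1] asserts convergence to a local minimum, and its proof checks the first-order conditions at a fixed point. More cannot be expected of that iteration: in Example 1 below it stops at a local maximum whose cost is an arbitrarily large multiple of the optimum.

We give a feasible, monotone iteration whose accumulation points satisfy

$$J(z^\infty)\le J(z)+\tau\|z-z^\infty\|^2\quad\text{for every feasible } z, \tag{1}$$

where the designer may take $\tau>0$ as small as desired. We assume a Lipschitz Jacobian, compact polytopic constraints and a repair map (Assumptions 1 and 2). Inequality (1) implies stationarity and near-global optimality. For analytic or semialgebraic models and small enough $\tau$, we obtain convergence from every feasible seed to a global minimizer. On lattice and bounded-degree planar networks with uniform constants, and for fixed $\tau$, the number of convex programs is nearly linear in $N\nu$, although the treewidth is unbounded. To our knowledge no earlier method for nonlinear optimal control combines a global guarantee with this scaling.

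Several ingredients are known. Averaging over partitions is the shifting technique of [11], [12]. Certified algorithms for combinatorial problems [13], [14] provide a discrete counterpart of (1). Augmented Lagrangians with a multiplier estimate computed from the current point go back to [15], the repair of trial trajectories is used in [6], and nonuniform refinement around an incumbent is used in [16]. The new step is to make every error, from the repair, the decomposition and the convexification, a small multiple of the squared distance to the seed, up to a vanishing tolerance. A proximal term with an arbitrarily small weight then absorbs them all.

Sections II and III state the problem and prove the guarantees. Section IV constructs repair maps and treats variational models. Section V gives examples and hardness results.

## II. PROBLEM FORMULATION

Consider $\nu$ subsystems at the vertices of a graph $\mathcal G$, with the implicit model

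$$g_j(x_{k+1},x_k,u_k)=0,\qquad j=1,\dots,\nu, \tag{2}$$

where $g_j$ involves only subsystem $j$ and its neighbours. The sets $\mathcal X$, $\mathcal U$ and $\mathcal X_N\subseteq\mathcal X$ are products of compact polytopes, one for each subsystem. The weights $Q,R,Q_N$ are positive definite with one diagonal block for each subsystem. For $\nu=1$ the product and block structure is no restriction, and we recover the problem of [1].

The receding horizon optimal control problem (RHOCP) is to minimize

$$\sum_{k=0}^{N-1}\big(\|x_k-x_k^r\|_Q^2+\|u_k-u_k^r\|_R^2\big)+\|x_N-x_N^r\|_{Q_N}^2$$

subject to (2), $x_0=x_{init}$, $x_k\in\mathcal X$, $u_k\in\mathcal U$ and $x_N\in\mathcal X_N$. The reference need not satisfy the model.

Call a pair $i=(j,k)$ a *site*. There are $n_s=\nu(N+1)$ sites. Let $z_i\in\mathbb R^m$ collect the state and input at site $i$, padded with zeros where necessary. After a linear change of coordinates at each site the problem takes the following form.

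**nMPC RHOCP:**

$$J^*=\min_{z\in F}J(z),\qquad J(z)=\|z-r\|^2,\qquad F=\{z\in Z: g(z)=0\}. \tag{3}$$

Here $Z=\prod_iZ_i$ is a product of polytopes that includes the initial condition, and $g$ stacks the vector equations $g_e$, one for each subsystem and step. The *scope* of $e$ is the set of sites on which $g_e$ depends, and $z_e$ is the restriction of $z$ to it. We allow a scope to extend over three consecutive steps, so that two-step models are included. Norms are Euclidean or induced Euclidean norms.

**Assumption 1:** Each scope has at most $D$ sites, and each site lies in at most $D$ scopes. Each set $Z_i\cup\{r_i\}$ has diameter at most $\Delta$. Each $g_e$ is continuously differentiable near $Z$, and on $Z$ its Jacobian $g_e'$ is bounded by $G$ and $L$-Lipschitz. A feasible seed $z^0\in F$ is given.

It follows that

$$\sum_e\|d_e\|^2\le D\|d\|^2,\qquad \|g(z)-g(z')\|\le\sqrt D\,G\|z-z'\| \tag{4}$$

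for all $d$ and all $z,z'\in Z$.

**Assumption 2:** There are constants $\kappa,\rho,\Lambda$ with the following property. For every $\bar z\in F$ we can evaluate multipliers $\lambda=(\lambda_e)$ with $\|\lambda_e\|\le\Lambda$, and a *repair map* $\Pi:Z\to F$, such that for all $z\in Z$

$$\|\Pi(z)-z\|\le\kappa\|g(z)\|, \tag{5a}$$

$$J(\Pi(z))\le J(z)+\lambda^Tg(z)+\rho\,\|g(z)\|\,\|z-\bar z\|. \tag{5b}$$

**Remark 1:** In the simplest case $\Pi$ keeps the inputs and solves the model for the states, much as in the seed update of [1], and $\lambda$ is the adjoint trajectory. Section IV shows that Assumption 2 holds whenever the linear independence constraint qualification (LICQ) holds on $F$. As in [1], convex programs and the restoration of the model equations are treated as exact operations.

## III. PROPOSED APPROACH

A partition of the sites into blocks *cuts* an equation if its scope meets more than one block. An *$(\eta,S,T)$-family* is a list of $T$ partitions into blocks of at most $S$ sites, such that each equation is cut by at most $\eta T$ of them. The partition with a single block gives $\eta=0$ for any network. Small blocks are available in the following cases.

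**Lemma 1:** Let $\mathcal G$ be a subgraph of the lattice $\mathbb Z^d$, or a planar graph of maximum degree $d$. For every $\eta>0$ there is an $(\eta,S,T)$-family with $S$ and $T$ depending only on $\eta$ and $d$.

**Proof.** In the lattice case, tile $\mathbb Z^{d+1}$ by cubes of side $b$, and shift the tiling along the diagonal by $0,\dots,b-1$. A scope spans at most three consecutive values of each coordinate, so at most $2(d+1)$ shifts cut it. Take $b\ge2(d+1)/\eta$, $S=b^{d+1}$ and $T=b$.

In the planar case we use the theorem of Klein, Plotkin and Rao [17]. Divide the graph into bands of $b$ consecutive breadth-first levels, and repeat this twice within every resulting component. The theorem states that, whatever the offsets of the bands, any two vertices of a final component are at distance $O(b)$ in $\mathcal G$. The size of a component is therefore bounded in terms of $b$ and $d$.

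Using one offset for each round gives $b^3$ partitions, and each edge is cut by at most a fraction $3/b$ of them. Combine these with the $b$ shifted partitions of time into intervals of length $b$. Each equation is then cut by at most a fraction $(3d+2)/b$ of the $b^4$ partitions. Take $b\ge(3d+2)/\eta$. □

Fix $\tau\in(0,1/4]$ and set

$$\sigma=\frac{\rho^2}{\tau},\qquad H=2+\tau+D\big(\Lambda L+2\sigma G(G+L\sqrt D\Delta)\big),\qquad\theta=\sqrt{\frac{\tau}{4H}}.$$

Choose an $(\eta,S,T)$-family with

$$4D\eta\,(\Lambda L+\sigma G^2)\le\tau. \tag{6}$$

Let $\bar z=z^n\in F$ be the seed at iteration $n$, with multipliers $\lambda$. For each equation define

$$\psi_e(z)=\lambda_e^Tg_e(z)+\sigma\|g_e(z)\|^2,$$

$$\hat\psi_e(z)=\lambda_e^Tg_e'(\bar z)(z_e-\bar z_e)+\big(\tfrac12\Lambda L+\sigma G^2\big)\|z_e-\bar z_e\|^2.$$

For each partition $\mathcal P$ of the family define

$$\Phi_{\mathcal P}(z)=J(z)+\frac\tau2\|z-\bar z\|^2+\sum_{e\text{ not cut}}\psi_e(z)+\sum_{e\text{ cut}}\hat\psi_e(z). \tag{7}$$

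Each $\hat\psi_e$ is a sum of functions of single sites. Hence $\Phi_{\mathcal P}(z)=\sum_{B\in\mathcal P}\Phi_B(z_B)$, where $z_B\in Z_B=\prod_{i\in B}Z_i$.

We convexify $\Phi_B$ around several *anchors*, spaced in proportion to their distance from the seed. Fix a $\theta/2$-net of the unit ball of $\mathbb R^{m|B|}$ with at most $(1+4/\theta)^{mS}$ points. Let

$$\delta_n=2^{-n}\Delta/\sqrt H,\qquad l_n=\lceil n+\tfrac12\log_2(SH)\rceil.$$

The anchors of $B$ are $\bar z_B$ and the projections onto $Z_B$ of the points $\bar z_B+2^l\delta_n\xi$, where $l=1,\dots,l_n$ and $\xi$ ranges over the net. Each anchor $o$ defines a convex quadratic program.

**Block cMPC RHOCP:**

$$\min_{y\in Z_B}\ \Phi_B(o)+\nabla\Phi_B(o)^T(y-o)+\frac H2\|y-o\|^2. \tag{8}$$

Let $\Gamma_B$ be the least optimal value of (8) over the anchors, and let $y_B$ be the corresponding solution.

**Algorithm 1: Block cMPC**

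```
Offline: Choose tau and a family of partitions satisfying (6).
Online:  Given a feasible seed z^0, for n = 0, 1, ...:
  1. Evaluate the multipliers at z^n.
  2. Solve (8) for every partition, block and anchor.
  3. Select a partition for which the sum of Gamma_B is least,
     and assemble y from its block solutions y_B.
  4. Set z^{n+1} <- Pi(y).
In receding horizon use, stop at any n, apply the first input,
and shift the trajectory to obtain the next seed.
```

**Remark 2:** Unlike [1], the algorithm uses bounds on the constants in Assumptions 1 and 2. It does not use convexity of $g$.

### A. Feasibility, optimality and stability guarantees

We first show that every $\Phi_{\mathcal P}$ bounds the cost after repair, and that at any feasible trajectory, however distant, one of these bounds is nearly tight.

**Lemma 2:** Under Assumptions 1 and 2,

$$J(\Pi(z))+\tfrac\tau4\|z-\bar z\|^2\le\Phi_{\mathcal P}(z)\quad\text{for all }z\in Z\text{ and all }\mathcal P, \tag{9}$$

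$$\min_{\mathcal P}\Phi_{\mathcal P}(z)\le J(z)+\tfrac{3\tau}4\|z-\bar z\|^2\quad\text{for all }z\in F. \tag{10}$$

**Proof.** Write $d=z-\bar z$. Since $g_e(\bar z)=0$,

$$\|g_e(z)\|\le G\|d_e\|,\qquad\|g_e(z)-g_e'(\bar z)d_e\|\le\tfrac L2\|d_e\|^2. \tag{11}$$

Thus $\psi_e\le\hat\psi_e$ on $Z$. Also $\rho\|g(z)\|\|d\|\le\sigma\|g(z)\|^2+\frac\tau4\|d\|^2$, so (5b) gives

$$J(\Pi(z))\le J(z)+\sum_e\psi_e(z)+\tfrac\tau4\|d\|^2.$$

This proves (9).

If $z\in F$, then $\psi_e(z)=0$, and (11) gives $\hat\psi_e(z)\le(\Lambda L+\sigma G^2)\|d_e\|^2$. Averaging (7) over the family and using (4),

$$\frac1T\sum_{\mathcal P}\Phi_{\mathcal P}(z)\le J(z)+\Big(\frac\tau2+\eta D(\Lambda L+\sigma G^2)\Big)\|d\|^2.$$

Now (10) follows from (6). □

**Lemma 3:** Under Assumptions 1 and 2, every block satisfies $\Phi_B(y_B)\le\Gamma_B\le\Phi_B(\bar z_B)$ and

$$\Gamma_B\le\Phi_B(z_B)+\tfrac\tau4\|z_B-\bar z_B\|^2+4^{-n}\Delta^2\quad\text{for all }z_B\in Z_B. \tag{12}$$

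**Proof.** By (11), $\|g_e\|\le G\sqrt D\Delta$ on $Z$. The gradients of $\psi_e$ and $\hat\psi_e$ are therefore Lipschitz with constant $\Lambda L+2\sigma G(G+L\sqrt D\Delta)$. Summing Taylor remainders with (4) shows that the objective of (8) lies between $\Phi_B(y)$ and $\Phi_B(y)+H\|y-o\|^2$. The lower bound gives $\Phi_B(y_B)\le\Gamma_B$. The upper bound gives

$$\Gamma_B\le\Phi_B(z_B)+H\|z_B-o\|^2 \tag{13}$$

for every $z_B\in Z_B$ and every anchor $o$. Taking $z_B=o=\bar z_B$ yields $\Gamma_B\le\Phi_B(\bar z_B)$.

Let $s=\|z_B-\bar z_B\|$, so that $s\le\sqrt S\Delta\le2^{l_n}\delta_n$. If $s\le\delta_n$, take $o=\bar z_B$ in (13) and use $H\delta_n^2=4^{-n}\Delta^2$.

Otherwise $2^{l-1}\delta_n<s\le2^l\delta_n$ for some $l\in\{1,\dots,l_n\}$. Some point $\bar z_B+2^l\delta_n\xi$ is then within $2^{l-1}\delta_n\theta\le\theta s$ of $z_B$. Projection onto $Z_B$ does not increase this distance, and $H\theta^2=\tau/4$. So (13) gives (12). □

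Write $J_n=J(z^n)$ and $\varepsilon_n=4^{-n}n_s\Delta^2$.

**Theorem 1 (Feasibility and global descent):** Under Assumptions 1 and 2, every iterate is feasible and

$$J_{n+1}\le\min_{z\in F}\big\{J(z)+\tau\|z-z^n\|^2\big\}+\varepsilon_n, \tag{14}$$

$$J_{n+1}\le J_n-\frac{\tau}{4(1+\kappa\sqrt DG)^2}\|z^{n+1}-z^n\|^2. \tag{15}$$

**Proof.** Feasibility holds because $\Pi$ maps into $F$. Let $\Gamma=\min_{\mathcal P}\sum_{B\in\mathcal P}\Gamma_B$. Applying (9) and Lemma 3 to the selected partition gives

$$J_{n+1}+\tfrac\tau4\|y-z^n\|^2\le\Gamma\le\Phi_{\mathcal P}(z^n)=J_n. \tag{16}$$

By (5a) and (4), $\|z^{n+1}-z^n\|\le(1+\kappa\sqrt DG)\|y-z^n\|$. This proves (15).

Given $z\in F$, sum (12) over the at most $n_s$ blocks of a partition attaining the minimum in (10). The result is $\Gamma\le J(z)+\tau\|z-z^n\|^2+\varepsilon_n$. Together with (16), this proves (14). □

**Theorem 2:** Under Assumptions 1 and 2, every accumulation point of $(z^n)$ is feasible and satisfies (1). Moreover, for all $n$,

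$$J_n\le(1+8\tau)J^*+5n_s\Delta^2\,2^{-n}. \tag{17}$$

**Proof.** The set $F$ is compact and $J_n$ is nonincreasing, so every accumulation point is feasible and has cost $\lim J_n$. Passing to the limit in (14) along a subsequence gives (1).

A global minimizer $z^*$ satisfies $\|z^*-z^n\|^2\le2J^*+2J_n$. Put $\hat J=\frac{1+2\tau}{1-2\tau}J^*$, which is at most $(1+8\tau)J^*$. Then (14) gives

$$J_{n+1}-\hat J\le2\tau(J_n-\hat J)+\varepsilon_n.$$

Thus $a_n=\max(J_n-\hat J,0)$ satisfies $a_{n+1}\le a_n/2+\varepsilon_n$, and $a_0\le J_0\le\varepsilon_0$. Hence

$$2^na_n\le a_0+\sum_{l\ge0}2^{l+1}\varepsilon_l\le5\varepsilon_0.\qquad\square$$

**Remark 3:** By (1), $z^\infty$ minimizes $J+\tau\|\cdot-z^\infty\|^2$ over $F$. Under LICQ it is therefore a Karush–Kuhn–Tucker point of (3). If also $g\in C^2$, the second-order necessary condition shows that the Lagrangian of (3) has curvature at least $-2\tau$ on the whole critical cone. For a given $\tau$, (1) alone does not imply exact local minimality. The next theorem gives exact global minimality for small $\tau$.

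**Theorem 3 (Convergence to a global minimum):** Let Assumptions 1 and 2 hold.

(a) If $g$ is semialgebraic, or real analytic near $Z$, then $(z^n)$ converges. There is $\tau_0>0$, depending on the problem but not on the seed, such that for $\tau\le\tau_0$ the limit is a global minimizer of (3).

(b) Let $F^*$ be the set of global minimizers, which may be infinite. Suppose that $J(z)-J^*\ge\gamma\operatorname{dist}(z,F^*)^2$ on $F$ and that $\tau\le\gamma/2$. Then $J_n-J^*\le5n_s\Delta^22^{-n}$, and $(z^n)$ converges geometrically to a point of $F^*$.

**Proof.** See Appendix A.

**Theorem 4 (Complexity):** Let Assumptions 1 and 2 hold, let $\mathcal G$ be as in Lemma 1, and use the family constructed there. For $0<\varepsilon\le1/2$, Algorithm 1 finds a feasible trajectory of cost at most $(1+8\tau)J^*+\varepsilon$ using

- $O(n_s\log^2(n_s/\varepsilon))$ convex quadratic programs with at most $mS$ variables each, and
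- $O(\log(n_s/\varepsilon))$ evaluations of $\lambda$ and $\Pi$.

Under the hypotheses of Theorem 3(b), the cost is at most $J^*+\varepsilon$. The number $S$ and the implied constants depend only on $\tau,m,d,D,G,L,\Delta,\Lambda,\rho$.

**Proof.** Condition (6) involves only the listed quantities. By Lemma 1, the same holds for $S$ and $T$. Iteration $n$ uses at most

$$Tn_s\big(1+l_n(1+4/\theta)^{mS}\big)=O(n_s(n+1))$$

anchors. Each needs at most one projection and one program (8). By (17) or Theorem 3(b), it suffices to iterate until $5n_s\Delta^22^{-n}\le\varepsilon$. □

The closed-loop properties follow from the usual argument for suboptimal MPC [18].

**Assumption 3:** The model (2) determines the next state uniquely. There is a terminal control law that, on $\mathcal X_N$, takes values in $\mathcal U$, keeps the state in $\mathcal X_N$, and reduces the terminal cost by at least the stage cost.

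**Theorem 5 (Closed loop):** Let Assumption 3 hold, and let a feasible seed be given at time $0$. Run $n$ iterations at time $0$ and any number at later times, with the model satisfying Assumptions 1 and 2 at each time. Then the constraints hold at all times, the tracking error tends to zero, and

$$\sum_{t\ge0}\big(\|x_t-x_t^r\|_Q^2+\|u_t-u_t^r\|_R^2\big)\le(1+8\tau)J^*+5n_s\Delta^22^{-n},$$

where $J^*$ is the optimal value at time $0$.

**Proof.** Delete the first stage of the current trajectory and append one step of the terminal law. By Assumption 3, this is a feasible seed for the next time, and its cost is lower by at least the stage cost just incurred. By Theorem 1, further iterations preserve feasibility and do not increase the cost. Summing over time and applying (17) gives the bound. The summands therefore tend to zero. □

If $x_0\in\mathcal X_N$ and the first seed is generated by the terminal law, the same sum is at most $\|x_0-x_0^r\|_{Q_N}^2$. This gives Lyapunov stability when $x_0^r$ is interior to $\mathcal X_N$.

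## IV. REPAIR MAPS AND VARIATIONAL MODELS

We now give two constructions that verify Assumption 2. Their constants involve $N$ and $\nu$ only through the stated hypotheses. Throughout, $\mathcal L=J+\lambda^Tg$.

### A. Construction of the repair map

The first construction solves the model for a fixed set of dependent variables.

**Lemma 4:** Let Assumption 1 hold, and write $z=(v,w)$ with $Z=Z_v\times Z_w$. Suppose that:

(i) for each $v\in Z_v$ there is $w(v)\in Z_w$ with $g(v,w(v))=0$ and $\|w-w(v)\|\le\kappa\|g(v,w)\|$ for all $w\in Z_w$;

(ii) at each $\bar z\in F$, the adjoint equation $\nabla_w\mathcal L(\bar z)=0$ has a solution with $\|\lambda_e\|\le\Lambda$.

Then Assumption 2 holds with $\Pi(v,w)=(v,w(v))$ and $\rho=\kappa(2+D\Lambda L)(1+\kappa\sqrt DG/2)$.

**Proof.** Condition (i) gives (5a). By (4), $\nabla\mathcal L$ is Lipschitz with constant $2+D\Lambda L$. The step $d=\Pi(z)-z$ changes only $w$, so $\nabla\mathcal L(\bar z)^Td=0$. Hence

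$$J(\Pi(z))=\mathcal L(z+d)\le\mathcal L(z)+(2+D\Lambda L)\|d\|\big(\|z-\bar z\|+\tfrac12\|d\|\big).$$

Now use $\|d\|\le\kappa\|g(z)\|\le\kappa\sqrt DG\|z-\bar z\|$. □

The second construction allows both state and input constraints to be active. It uses a scaled projection flow of the kind studied in [19].

Let $\Theta(z)$ be block diagonal, with positive semidefinite blocks $\Theta_i(z_i)$ that are bounded by $\beta$ and $\beta$-Lipschitz on $Z_i$. We require $\Theta_i(z_i)a=0$ whenever $a$ is the normal of a constraint active at $z_i$. For boxes one may take the diagonal matrix of distances to the nearest bounds. For some $c>0$ put

$$\Omega=\{z\in Z:\max_e\|g_e(z)\|\le c\},\qquad A(z)=g'(z)\Theta(z)g'(z)^T.$$

**Lemma 5:** Let Assumption 1 hold, and suppose that:

(i) $A(z)\succeq\mu I$ on $\Omega$ for some $\mu>0$;

(ii) $\lambda(z)=-A(z)^{-1}g'(z)\Theta(z)\nabla J(z)$ satisfies $\|\lambda_e(z)\|\le\Lambda$ on $F$;

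(iii) for each $z\in Z$ we can find $\tilde z\in\Omega$ with $\sum_i\|\tilde z_i-z_i\|\le\kappa_0\|g(z)\|^2$.

Then Assumption 2 holds, with $\kappa$ and $\rho$ depending only on $D,G,L,\Delta,\Lambda,\beta,\mu,\kappa_0$.

If LICQ holds at every point of $F$, then (i)–(iii) hold for a suitable $\Theta$ and suitable constants, which in general depend on $N$ and $\nu$.

**Proof.** See Appendix B.

In particular, Theorems 1–3 apply to every problem of [1] that has compact constraint sets and a Lipschitz Jacobian and satisfies LICQ on its feasible set.

### B. Variational models

Consider a fully actuated lattice of unit masses. Its potential $V$ is a sum of on-site and nearest-neighbour terms with uniformly bounded derivatives up to third order on the admissible configurations. Fermi–Pasta–Ulam chains of any length are of this form. With a fixed time step $h$, the midpoint variational integrator [20] gives

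$$\frac{q_{k+1}-2q_k+q_{k-1}}{h^2}+\frac12\nabla V\Big(\frac{q_{k+1}+q_k}2\Big)+\frac12\nabla V\Big(\frac{q_k+q_{k-1}}2\Big)-u_k=0 \tag{18}$$

for $k=1,\dots,N-1$, with $q_0,q_1$ given. This is the implicit two-step scheme used in [1], except that the force at node $k$ is taken as the input.

Take unit weights, uniformly bounded references and uniformly bounded polytopic constraints. Suppose that the input sets contain every force that (18) assigns to admissible configurations, so that only the configuration constraints restrict the motion.

Lemma 4 then applies with $v=q$, $w=u$, $\kappa=1$ and $\lambda=2(\bar u-u^r)$, so $\Lambda=2\Delta$. All constants are independent of $N$ and $\nu$, and both $\lambda$ and $\Pi$ are evaluated in $O(n_s)$ operations. Theorem 4 thus gives a nearly linear bound on the total work. Every iterate satisfies the discrete Euler–Lagrange equations (18) exactly, and no concavity of $\nabla V$ is needed.

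## V. EXAMPLES

**Example 1 (The iteration of [1] can stop at a maximum).** Let

$$g(x_{k+1},x_k,u_k)=-x_{k+1}+x_k/2+u_k^2,$$

with $N=1$, $x_0=-2$, zero reference, $Q=R=1$, $Q_N\ge2$, $\mathcal X=\mathcal X_N=[-2,2]$ and $\mathcal U=[-1,1]$. The assumptions of [1] hold with zero feedback gain. The cost is

$$4+u_0^2+Q_N(u_0^2-1)^2,$$

which has a strict local maximum at $u_0=0$.

Take $u_0=0$ as the seed. The linearized constraint in (11g) of [1] forces the tube to contain a state $x_1\le-1$. A control perturbation $c$ therefore has tube cost at least $4+Q_N+c^2$, while $c=0$ attains $4+Q_N$. The iteration never moves, although $J^*\le5$. Lemma 4 and Theorems 1, 2 and 3(a) apply to this problem.

**Example 2 (Contractive networks with input constraints).** Let $x_{k+1}=f(x_{k+1},x_k,u_k)$ satisfy Assumption 1, with unit weights and $\mathcal X_N=\mathcal X$, and let $f$ map $\mathcal X\times\mathcal X\times\mathcal U$ into $\mathcal X$. Suppose that the norms of the site blocks of the stacked state Jacobian of $f$ have row and column sums at most $\vartheta<1$.

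The stacked map is then a contraction in the states. This gives Lemma 4(i) with $v=u$ and $\kappa=1/(1-\vartheta)$. A Neumann series gives Lemma 4(ii) with $\Lambda=2\Delta/(1-\vartheta)$. No condition beyond Assumption 1 is placed on the dependence of $f$ on $u$.

**Example 3 (State and input constraints together).** Let $x_{j,k+1}=u_{j,k}+\vartheta\varphi_j(x_k)$, with unit weights, bounded references, $x_{j,k}\in[-1,3]$ and $u_{j,k}\in[-3,1]$. The functions $\varphi_j$ are local, satisfy $|\varphi_j|\le1$, and have uniformly bounded first and second derivatives. Let $0\le\vartheta\le1/8$ and $c=1/2$.

Set $x_{j,k+1}=u_{j,k}=0$ in every equation whose residual exceeds $1/4$ in magnitude. This changes the other residuals by at most $1/4$, and gives Lemma 5(iii) with $\kappa_0=96$.

On $\Omega$ we have $|x_{j,k+1}-u_{j,k}|\le5/8$, so the distances of these two variables to their nearest bounds sum to at least $11/8$. With the diagonal choice of $\Theta$, the matrix $A(z)$ is thus a diagonal matrix with entries at least $11/8$, plus a matrix with absolute row sums $O(\vartheta)$. For $\vartheta$ below a threshold independent of $N$ and $\nu$, diagonal dominance gives Lemma 5(i) and (ii) with uniform constants.

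The last construction shows that the two main restrictions in Theorem 4 cannot be removed.

**Proposition 1:** There is a class of problems with explicit convex dynamics, satisfying Assumptions 1 and 2 with absolute constants, for which the following statements hold unless P = NP.

(a) For some $\tau>0$, no polynomial-time algorithm finds a feasible trajectory of cost at most $(1+\tau)J^*$ on all networks of maximum degree three.

(b) On planar networks of maximum degree three, no algorithm does so for all $\tau>0$ in time polynomial in $\nu$ and $1/\tau$.

**Proof.** Let $\mathcal G$ have maximum degree three, $n_E$ edges, no isolated vertices, and minimum vertex cover size $k^*$. Take $N=1$, unit weights, $x_0=x_0^r=0$, states in $[-2,2]$, and inputs $u_j\in[-1,1]$ with reference $1$. Give vertex $j$ a state with next value $u_j^2$ and reference $5$. For each edge $jl$, give one endpoint a state with next value $u_j+u_l$ and reference $-1$. Lemma 4 applies with absolute constants, and the cost is

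$$\sum_j\big((u_j^2-5)^2+(u_j-1)^2\big)+\sum_{jl}(u_j+u_l+1)^2.$$

Its second derivative in each $u_j$ is at most $12-20+2+6=0$. Any input can therefore be rounded to $\{\pm1\}^\nu$, one coordinate at a time, without increasing the cost.

For such an input let $C=\{j:u_j=-1\}$. The cost is $16\nu+n_E+4|C|$, plus $8$ for each edge not covered by $C$. Hence $J^*=16\nu+n_E+4k^*$, and a trajectory of cost $J$ yields a vertex cover of size at most $k^*+(J-J^*)/4$.

Since $\nu\le2n_E\le6k^*$, we have $J^*\le103k^*$. A trajectory of cost at most $(1+\tau)J^*$ thus yields a cover of size at most $(1+26\tau)k^*$. Part (a) follows because minimum vertex cover is APX-hard on cubic graphs [21]. Part (b) follows by taking $\tau=1/(27\nu)$, because vertex cover is NP-hard on planar graphs of maximum degree three [22]. □

## VI. CONCLUSION

For implicit models with a Lipschitz Jacobian, compact polytopic constraints and a repair map, a feasible and monotone sequence of convex programs can attain the global inequality (1) for any $\tau>0$. For analytic or semialgebraic models and small enough $\tau$, it converges to a global minimizer. On lattice and bounded-degree planar networks with uniform constants, and for fixed $\tau$, the number of programs is nearly linear in the horizon and the state dimension.

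These are complexity results, and no real-time performance is claimed. The number of anchors is exponential in the block size, and the threshold for exact global optimality may shrink as the problem grows. Proposition 1 shows that some superpolynomial dependence on $1/\tau$ is unavoidable unless P = NP. The best possible dependence is not determined here.

## APPENDIX

### A. Proof of Theorem 3

*Part (b).* In (14), take $z$ to be a point of $F^*$ nearest to $z^n$. This gives $J_{n+1}-J^*\le\frac12(J_n-J^*)+\varepsilon_n$, and the bound follows as in Theorem 2. By (15), $\|z^{n+1}-z^n\|=O(2^{-n/2})$. The sequence therefore converges geometrically, and its limit has cost $J^*$.

*Part (a).* We adapt the finite-length argument of [23]. Let $f$ equal $J$ on $F$ and $+\infty$ elsewhere, and let $\partial f$ be its limiting subdifferential.

The function $f$ is subanalytic, has closed domain and is continuous on its domain. For such a function, [24, Theorem 3.1] states that near each critical point $p_0$ there are $C>0$ and $\alpha\in[0,1)$ with $|f(p)-f(p_0)|^\alpha\le C\operatorname{dist}(0,\partial f(p))$. Near a noncritical point this distance is bounded away from zero. By compactness of $F$, each value $J'\in J(F)$ therefore has constants $C,\omega>0$ and $\alpha\in[1/2,1)$ such that

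$$|J(p)-J'|^\alpha\le C\operatorname{dist}(0,\partial f(p))\quad\text{for }p\in F\text{ with }|J(p)-J'|\le\omega. \tag{19}$$

Below, $C$ denotes constants independent of $n$. Let $J_\infty=\lim J_n$, and define

$$a_n=J_n-J_\infty+\sum_{l\ge n}\varepsilon_l,\qquad b_n=a_n-a_{n+1}=J_n-J_{n+1}+\varepsilon_n.$$

Both sequences are positive and tend to zero. Let $p^n$ minimize $J+2\tau\|\cdot-z^n\|^2$ over $F$, and put $s_n=\|p^n-z^n\|$. Optimality of $p^n$, and (14) with $z=p^n$, give

$$2\tau s_n^2\le J_n-J(p^n)\le b_n+\tau s_n^2.$$

Thus $\tau s_n^2\le b_n$ and $0\le J_n-J(p^n)\le2b_n$. In particular, $J(p^n)\to J_\infty$.

Since $4\tau(z^n-p^n)\in\partial f(p^n)$, inequality (19) with $J'=J_\infty$ gives $|J(p^n)-J_\infty|\le Cb_n^{1/(2\alpha)}$ for large $n$. Also $\sum_{l\ge n}\varepsilon_l\le2b_n$. Hence

$$a_n\le4b_n+Cb_n^{1/(2\alpha)}.$$

Because $\alpha\ge1/2$, it follows that $a_n^\alpha\le C\sqrt{b_n}$ for large $n$. Concavity of $a\mapsto a^{1-\alpha}$ now gives

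$$\sqrt{b_n}\le C\,b_na_n^{-\alpha}\le\frac{C}{1-\alpha}\big(a_n^{1-\alpha}-a_{n+1}^{1-\alpha}\big).$$

So $\sum_n\sqrt{b_n}<\infty$. By (15), $\sum_n\|z^{n+1}-z^n\|<\infty$, and $(z^n)$ has a limit $z^\infty$.

By (1), $0\in\partial f(z^\infty)$. By (17), $J(z^\infty)-J^*\le8\tau J^*$. Let $\omega$ be the constant in (19) for $J'=J^*$, which depends only on the problem. Choose $\tau_0>0$ with $8\tau_0J^*\le\omega$. For $\tau\le\tau_0$, inequality (19) forces $J(z^\infty)=J^*$. □

### B. Proof of Lemma 5

Here $C$ denotes constants that depend only on the quantities listed in the lemma. Fix $\bar z\in F$ and set $\lambda=\lambda(\bar z)$. Given $z\in Z$, take $\tilde z$ from (iii) and solve

$$\dot\zeta=-\Theta(\zeta)g'(\zeta)^TA(\zeta)^{-1}g(\tilde z),\qquad\zeta(0)=\tilde z.$$

The vector field is Lipschitz on a neighbourhood of $\Omega$ in $Z$ and is tangent to every active constraint. The solution therefore stays in $Z$. It satisfies $g(\zeta(t))=(1-t)g(\tilde z)$, so it stays in the compact set $\Omega$ and exists on $[0,1]$. Define $\Pi(z)=\zeta(1)\in F$. Along the solution,

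$$\|\dot\zeta\|\le C\|g(\tilde z)\|,\qquad\frac{d}{dt}J(\zeta)=\lambda(\zeta)^Tg(\tilde z). \tag{20}$$

By (iii), $\|\tilde z-z\|^2\le\Delta\kappa_0\|g(z)\|^2$, so (4) gives $\|g(\tilde z)\|\le C\|g(z)\|$. Together with (20), this proves (5a). Since $\|g(z)\|\le C\|z-\bar z\|$, it also gives $\|\zeta(t)-\bar z\|\le C\|z-\bar z\|$ on $[0,1]$.

Next consider $\Xi(y)=g'(y)\Theta(y)\nabla\mathcal L(y)$. Each block $\Xi_e$ is a $C$-Lipschitz function of at most $D^3$ sites, and each site affects at most $D^3$ blocks. Thus $\Xi$ is $C$-Lipschitz on $Z$. On $\Omega$ we have $\Xi(y)=A(y)(\lambda-\lambda(y))$, and $\Xi(\bar z)=0$. By (i),

$$\|\lambda(y)-\lambda\|\le C\|y-\bar z\|\quad\text{for }y\in\Omega.$$

Integrating (20) now yields

$$J(\Pi(z))\le\mathcal L(\tilde z)+C\|g(z)\|\,\|z-\bar z\|.$$

The gradient of $\mathcal L$ with respect to any one site is bounded by $2\Delta+D\Lambda G$. Hence (iii) gives

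$$\mathcal L(\tilde z)-\mathcal L(z)\le C\|g(z)\|^2\le C\|g(z)\|\,\|z-\bar z\|.$$

This proves (5b).

Finally suppose that LICQ holds on $F$, with fixed coordinates counted as equality constraints. Then for $z\in F$, the Jacobian $g'(z)$ is surjective on the direction space of the smallest face of $Z$ containing $z$.

For each nonempty face $\phi$ of $Z_i$, let $P_\phi$ be the orthogonal projector onto its direction space. Let $\pi_\phi(z_i)$ be the product of the slacks of those constraints that are not active on all of $\phi$. Set

$$\Theta_i(z_i)=\sum_\phi\pi_\phi(z_i)P_\phi.$$

If a constraint with normal $a$ is active at $z_i$, then each term has $P_\phi a=0$ or $\pi_\phi(z_i)=0$, so $\Theta_i(z_i)a=0$. The smallest face containing $z_i$ has a positive coefficient, so $A(z)\succ0$ on $F$. Compactness gives (i) for small $c$, and also gives (ii). For (iii), take $\tilde z=z$ if $z\in\Omega$ and $\tilde z=z^0$ otherwise, with $\kappa_0=n_s\Delta/c^2$. □
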